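# Uniform Interpolants in Tense K4 and Tense S4

Claude

*Autonomous unpublished manuscript*

**Abstract.** Basic tense logic has the uniform interpolation property, but the tense expansions of **K4** and **S4** do not. This paper determines where the property fails and what restores it. We prove that it is decidable whether a given formula has a uniform interpolant in tense **K4** or tense **S4**, and that an interpolant can be computed when one exists. We also prove that, over the finite frames of either logic, adding a future and a past tangle modality gives the least expressive expansion with uniform interpolation. Over the same frames, this expansion has a simple complete axiomatization and is exactly the fragment of first-order logic invariant under temporal bisimulation. The results also hold for the serial variants of tense **K4**.

## 1 Introduction

Prior's tense logic [21] has an operator $\Diamond$ for "at some later moment" and an operator $\blacklozenge$ for "at some earlier moment". Under this reading the accessibility relation should be transitive. This gives the tense expansion $\mathbf{K4t}$ of $\mathbf{K4}$ or, if the present is included, the tense expansion $\mathbf{S4t}$ of $\mathbf{S4}$.

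A *uniform interpolant* of $\varphi$ for a set $\mathsf Q$ of variables is a strongest consequence of $\varphi$ that avoids $\mathsf Q$. Such interpolants always exist in intuitionistic logic [20] and in $\mathbf K$, where they are bisimulation quantifiers (see Visser [24], who credits Ghilardi). Sano [23] recently proved the same for the minimal tense logic $\mathbf{Kt}$. Transitivity destroys the property. This was shown for $\mathbf{S4}$ by Ghilardi and Zawadowski [13], for $\mathbf{K4}$ by Bílková [2], and by Sano for five tense logics: $\mathbf{S4t}$, $\mathbf{K4t}$ and the three serial variants of $\mathbf{K4t}$. Two questions remain. What must be added to these logics to obtain all uniform interpolants? And which formulas already have one?

Without the past operator, the first question can be answered through fixpoints. The modal $\mu$-calculus has uniform interpolation [8], also over transitive frames (cf. [9, 12]). Dawar and Otto [10] proved that over finite transitive frames it collapses to modal logic with one additional operator, now called the *tangle* [11, 14]. They also identified this language with the bisimulation-invariant fragment of first-order logic over those frames, in contrast with Rosen's theorem [22] for all finite frames. Interpolation and bisimulation quantifiers have been studied for fixpoint logics with converse as well [1, 12, 16], but there the collapse is lost. The two-way $\mu$-calculus expresses reachability along zigzags of unbounded length, which tangles cannot do (cf. Lemma 3.2).

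As for the second question, the existence of uniform interpolants is decidable for $\mathcal{ALC}$ terminologies [17] and undecidable for hybrid logic [15]. The closest results for transitive modalities are the effective characterizations of the tree logic EF by Bojańczyk and Walukiewicz [6] and, on infinite trees, by Bojańczyk and Idziaszek [5]. Bojańczyk [4] adds a past operator on finite trees, where the past is linear. In our frames both directions branch and clusters occur. To our knowledge, neither question has been answered for any of the five tense logics.

We prove the following for each of them, denoted by $\Lambda$.

1. The existence of a uniform interpolant in $\Lambda$ is decidable (Theorem 7.2).
2. Over finite $\Lambda$-frames, the language with a future and a past tangle is the least expressive expansion of the tense language with uniform interpolation (Theorems 6.1 and 6.2). We axiomatize its logic, which is conservative over $\Lambda$ (Theorem 4.3).
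3. Over finite $\Lambda$-frames, this language is the bisimulation-invariant fragment both of first-order logic and of tense logic with propositional quantifiers (Theorem 6.3).

The main step is Theorem 5.7. It unravels a model in both directions and evaluates the result in a finite algebra, in the manner of forest algebras [6]. The value can always be described with tangles, and a single condition on the algebra tells us whether they are needed.

Sections 2 and 3 introduce the logics and the covers that we use in place of layered bisimulations. Section 4 proves completeness and bounds the witnesses of bisimulation quantifiers. Section 5 contains the algebraic analysis. Sections 6 and 7 answer the two questions, and Section 8 lists open problems.

## 2 Preliminaries

*Formulas* over a countably infinite set $\mathsf{Prop}$ of variables are given by
$$\varphi ::= p \mid \bot \mid \varphi\to\varphi \mid \Diamond\varphi \mid \blacklozenge\varphi \mid \Diamond^\infty\Gamma \mid \blacklozenge^\infty\Gamma ,$$
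where $\Gamma$ is a finite non-empty set of formulas. A formula is *basic* if it contains neither of the *tangles* $\Diamond^\infty$ and $\blacklozenge^\infty$. The duals of $\Diamond$ and $\blacklozenge$ are $\Box$ and $\blacksquare$. We write $\mathsf P(\varphi)$ for the set of variables of $\varphi$, and $\mathtt d(\varphi)$ for the nesting depth of the four modal operators. The *mirror image* of a formula or condition exchanges future and past.

**All models $M=(W,R,V)$ are finite and transitive**, except for the canonical model in Theorem 4.3. The set of successors of $w$ is $R(w)$. A *cluster* is an equivalence class of the relation "equal or mutually related". It is *degenerate* if it is an irreflexive singleton. A set of states *realizes* $\Gamma$ if each member of $\Gamma$ holds at one of its states. The operators $\Diamond$ and $\blacklozenge$ are interpreted by $R$ and $R^{-1}$, and
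$$M,w\models\Diamond^\infty\Gamma \quad\text{iff}\quad \text{some non-degenerate cluster } C\subseteq R(w) \text{ realizes }\Gamma .$$
Equivalently, there is an infinite $R$-path from $w$ on which each member of $\Gamma$ holds infinitely often. The clause for $\blacklozenge^\infty$ is the mirror image.

Throughout, $\Lambda$ is one of the normal tense logics of Table 1, and $\mathbb F_\Lambda$ is the class of its finite frames.

| $\Lambda$ | condition besides transitivity | $\kappa$ |
|---|---|---|
| $\mathbf{K4t}$ | none | $\bot$ |
| $\mathbf{K4t}\oplus\Diamond\top$ | no last moment | $\Box\bot$ |
| $\mathbf{K4t}\oplus\blacklozenge\top$ | no first moment | $\blacksquare\bot$ |
| $\mathbf{K4t}\oplus\{\Diamond\top,\blacklozenge\top\}$ | both of these | $\Box\bot\vee\blacksquare\bot$ |
| $\mathbf{S4t}$ | reflexivity | $\top$ |

*Table 1: The five logics.*

The following is standard by filtration (cf. [3]).

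**Fact 2.1.** *$\Lambda$ is the set of basic formulas valid on $\mathbb F_\Lambda$. Likewise, $\mathbf{K4}$, $\mathbf{KD4}$ and $\mathbf{S4}$ are complete for their finite frames.*

The logic $\Lambda^\infty$ has the axioms and rules of $\Lambda$, for all formulas, together with those of Table 2 and their mirror images. The first two entries are the usual principles for the tangle [11, 14]. The third connects the two tangles and depends on finiteness.

| name | principle |
|---|---|
| (`Fix`) | $\Diamond^\infty\Gamma\to\Diamond(\gamma\wedge\Diamond^\infty\Gamma)$, for $\gamma\in\Gamma$ |
| (`Ind`) | from $\chi\to\bigwedge_{\gamma\in\Gamma}\Diamond(\gamma\wedge\chi)$ infer $\chi\to\Diamond^\infty\Gamma$ |
| (`Rec`) | $\Diamond^\infty\Gamma\to\Diamond(\gamma\wedge\blacklozenge^\infty\Gamma)$, for $\gamma\in\Gamma$ |

*Table 2: Principles for the tangles.*

**Definition 2.2.** Let $L$ be a logic and $\mathsf Q\subseteq\mathsf{Prop}$ finite. A formula $\theta$ in the language of $L$ is a *uniform interpolant* for $(\varphi,\mathsf Q)$ in $L$ if:

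- (`variable`) $\mathsf P(\theta)\subseteq\mathsf P(\varphi)\setminus\mathsf Q$;
- (`derivability`) $\varphi\to\theta\in L$;
- (`uniformity`) $\varphi\to\psi\in L$ implies $\theta\to\psi\in L$, whenever $\mathsf P(\psi)\cap\mathsf Q=\varnothing$.

We reduce all five cases to $\mathbf{K4t}$ by a variant of the boxdot translation. Let $M^\kappa$ result from $M$ by adding a loop at each state satisfying the formula $\kappa$ of Table 1. Let $(\cdot)^\kappa$ fix variables and commute with the Boolean connectives, and put
$$(\Diamond\varphi)^\kappa:=\Diamond\varphi^\kappa\vee(\kappa\wedge\varphi^\kappa),\qquad (\Diamond^\infty\Gamma)^\kappa:=\Diamond^\infty\Gamma^\kappa\vee\beta\vee\Diamond\beta ,$$
where $\beta:=\kappa\wedge\bigwedge\Gamma^\kappa$. The past operators are treated alike, with the same $\kappa$.

**Proposition 2.3.**

1. *$M^\kappa$ is from $\mathbb F_\Lambda$, and $M^\kappa=M$ if $M$ is from $\mathbb F_\Lambda$.*
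2. *$M,w\models\varphi^\kappa$ iff $M^\kappa,w\models\varphi$.*
3. *$\varphi$ is equivalent to a basic formula over $\mathbb F_\Lambda$ iff $\varphi^\kappa$ is equivalent to a basic formula over all models.*

*Proof.* Item 1 holds because adding loops preserves transitivity. Item 2 follows by induction, since the only new non-degenerate clusters are singletons satisfying $\kappa$. Item 3 follows from items 1 and 2, as the translation preserves basic formulas. ∎

## 3 Bisimulation and Layered Covers

A *$\mathsf P$-bisimulation* is a relation between two models that respects the variables in $\mathsf P$ and has the forth and back properties for both $R$ and $R^{-1}$. It preserves all formulas over $\mathsf P$, since it transfers infinite paths. In particular, a bisimulation between $M$ and $N$ is also one between $M^\kappa$ and $N^\kappa$.

The *bisimulation quantifier* is defined as follows: $M,w\models\tilde\exists\mathsf Q.\varphi$ iff $\varphi$ holds in some pointed model that is $(\mathsf{Prop}\setminus\mathsf Q)$-bisimilar to $(M,w)$. We write $\tilde\exists_\Lambda$ when that model must be from $\mathbb F_\Lambda$. Proposition 2.3 gives
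$$\tilde\exists_\Lambda\mathsf Q.\varphi\ \text{ is equivalent to }\ \tilde\exists\mathsf Q.\varphi^\kappa\ \text{ over }\mathbb F_\Lambda. \tag{1}$$

Distances are measured along $R\cup R^{-1}$. By transitivity, a path of any length in one direction counts as a single step. The *$n$-ball* of $(M,w)$ is the submodel on the states within distance $n$ of $w$.

**Definition 3.1.** An *$n$-cover over $\mathsf P$* is a map $\pi:(N,v)\to(M,w)$ with $\pi(v)=w$ such that:

- (`Atom`) $x$ and $\pi(x)$ agree on $\mathsf P$;
- (`Forth`) $xRy$ implies $\pi(x)R\pi(y)$;
- (`Back`) if $x$ is within distance $n$ of $v$, each successor of $\pi(x)$ is the image of a successor of $x$;
- (`Back`$^{-1}$) the same holds for predecessors.

It is a *cover* if the last two conditions hold at every $x$. A class of pointed models is *$n$-stable over $\mathsf P$* if, for every such $n$-cover, it contains both $(N,v)$ and $(M,w)$ or neither.

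For example, the inclusion of an $(n+1)$-ball is an $n$-cover.

Note that $M,w\models\tilde\exists\mathsf Q.\varphi$ iff some pointed model of $\varphi$ covers $(M,w)$ over $\mathsf P(\varphi)\setminus\mathsf Q$. Indeed, a bisimulation with the componentwise relation is a transitive frame that covers both sides. Conversely, the variables outside $\mathsf P(\varphi)$ can be pulled back along a cover.

**Lemma 3.2.** *If $\mathtt d(\varphi)\leqslant n$, then $\varphi$ defines an $n$-stable class over $\mathsf P(\varphi)$.*

*Proof.* By induction on subformulas $\psi$, the states $x$ and $\pi(x)$ agree on $\psi$ whenever $x$ is within distance $n-\mathtt d(\psi)$ of $v$. In the modal cases, all states on an $R$-path or $R^{-1}$-path from $x$ are within distance $n-\mathtt d(\psi)+1\leqslant n$. Hence finite and infinite paths can be both projected and lifted. ∎

**Lemma 3.3.** *Every $(n+1)$-cover $\pi:(N,v)\to(M,w)$ extends to a cover $(N',v)\to(M,w)$ such that the states within distance $n$ of $v$ have the same successors and predecessors in $N'$ as in $N$. In particular, the $n$-balls coincide, and the inclusion of $N$ in $N'$ is an $n$-cover over $\mathsf{Prop}$.*

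*Proof.* Call $x\in N$ *far* if it is not within distance $n+1$ of $v$. Add a disjoint copy of $M$ to $N$. For far $x$ and $u\in M$, add $xRu$ if $\pi(x)Ru$, and add $uRx$ if $uR\pi(x)$. Let $N'$ be the transitive closure, and extend $\pi$ by the identity on $M$.

Then (`Forth`) holds because $M$ is transitive. The back conditions hold everywhere by construction. Finally, a state of $N$ that acquires a new neighbour is equal or adjacent in $N$ to a far state, because $N$ is transitive. So it is not within distance $n$ of $v$. ∎

**Lemma 3.4.** *If $\mathtt d(\varphi)\leqslant n$, then $\tilde\exists\mathsf Q.\varphi$ defines an $(n+1)$-stable class over $\mathsf P(\varphi)\setminus\mathsf Q$.*

*Proof.* Let $\pi:(N,v)\to(M,w)$ be an $(n+1)$-cover, and let $K,u\models\varphi$.

If $\rho:(K,u)\to(N,v)$ is a cover, then $\pi\rho$ is an $(n+1)$-cover, since $\rho$ does not increase distances. Extend it to a cover of $(M,w)$ by Lemma 3.3. By Lemma 3.2, $\varphi$ remains true at $u$.

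If $\rho:(K,u)\to(M,w)$ is a cover, equip $\{(y,x)\mid\rho(y)=\pi(x)\}$ with the componentwise relation and the valuation of $K$. Its projection to $N$ is a cover. Its projection to $K$ is an $(n+1)$-cover over $\mathsf P(\varphi)$, so $\varphi$ holds at $(u,v)$. ∎

We also need the following locality result of Otto [19].

**Fact 3.5.** *For each $q$ there is an $\ell$ with the following property. Let $B$ be the $\ell$-ball of $(M,w)$, and let $E$ be the disjoint union of $q$ copies of $M$ and $q$ copies of $B$. Then $(M\uplus E,w)$ and $(B\uplus E,w)$ agree on all first-order formulas of quantifier rank at most $q$.*

**Lemma 3.6.** *Let a bisimulation-invariant class be defined by a first-order formula, or by a basic formula with propositional quantifiers ranging over all sets of states. Then it is $n$-stable for some $n$, over the propositional variables of that formula.*

*Proof.* For some $\ell$, membership depends only on the $\ell$-ball. In the first case this follows from Fact 3.5 and invariance under disjoint unions. In the second it follows by induction, with $\ell$ the modal depth (cf. [7]). By Lemma 3.3, the domain of an $(\ell+1)$-cover of $(M,w)$ has the same $\ell$-ball as a model bisimilar to $(M,w)$. So $n=\ell+1$ works. ∎

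## 4 Quasimodels and Completeness

This section gives a two-sided form of the untangling of filtrations in [11, 14], and applies it twice.

Let $\Phi$ be the set of subformulas of a formula $\varphi$. A *type* is a subset of $\Phi$ that respects the truth tables of $\bot$ and $\to$. Write $t\rightsquigarrow t'$ if:

- $t$ contains every member of $t'$ of the form $\Diamond\psi$ or $\Diamond^\infty\Gamma$, and every $\Diamond\psi\in\Phi$ with $\psi\in t'$;
- $t'$ contains every member of $t$ of the form $\blacklozenge\psi$ or $\blacklozenge^\infty\Gamma$, and every $\blacklozenge\psi\in\Phi$ with $\psi\in t$.

This relation is transitive.

Consider a finite transitive frame $(Y,\prec)$ labelled with types, such that $y\prec y'$ implies $\mathrm{tp}(y)\rightsquigarrow\mathrm{tp}(y')$. We call its clusters *blocks*. All types in a block $K$ contain the same formulas with a modal main operator, and we say that these formulas *belong to* $K$. A subset of $Y$ *realizes* $\Gamma$ if each $\gamma\in\Gamma$ lies in the type of one of its elements.

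**Definition 4.1.** A *quasimodel* is such a frame together with subsets $K^+,K^-$ of each block $K$, both empty if $K$ is degenerate, satisfying the following conditions and their mirror images for $K^-$.

- (`Dia`) If $\Diamond\psi$ belongs to $K$, then $\{\psi\}$ is realized by $K^+$ or by a block strictly above $K$.
- (`Tan`) If $\Diamond^\infty\Gamma$ belongs to $K$, then $K^+$ realizes $\Gamma$ or $\Diamond^\infty\Gamma$ belongs to a block strictly above $K$.
- (`Clu`) If $K^+$ realizes $\Gamma$, then each of $\Diamond^\infty\Gamma$ and $\blacklozenge^\infty\Gamma$ that lies in $\Phi$ belongs to $K$.

Its *model* has the states $(Y\times\{2\})\cup\bigcup_K\big((K^-\times\{1\})\cup(K^+\times\{3\})\big)$, the valuation given by the types, and the relation
$$(y,i)\,S\,(y',i')\quad\text{iff}\quad y\prec y'\ \text{ and, if also } y'\prec y,\ \text{ then } i<i' \text{ or } i=i'\neq2. \tag{2}$$

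**Lemma 4.2.** *The relation $S$ is transitive, and $\psi\in\Phi$ holds at $(y,i)$ iff $\psi\in\mathrm{tp}(y)$.*

*Proof.* A $\prec$-path that begins and ends in one block stays in it, and the condition on indices in (2) is transitive. Hence $S$ is transitive. Its non-degenerate clusters are the non-empty sets $K^-\times\{1\}$ and $K^+\times\{3\}$. Every state over $K$ sees all of $K^+\times\{3\}$, and all states over strictly higher blocks.

We use induction on $\psi$. The case $\Diamond\chi$ follows from the definition of $\rightsquigarrow$ and (`Dia`). If $\Diamond^\infty\Gamma$ holds at $(y,i)$, then by (`Clu`) or its mirror image it belongs to the block of a witnessing cluster, and so to $\mathrm{tp}(y)$. Conversely, if it belongs to $\mathrm{tp}(y)$, repeated use of (`Tan`) gives a block $L$, at or above that of $y$, such that $L^+$ realizes $\Gamma$. Then $L^+\times\{3\}$ is a witness. The past cases are symmetric. ∎

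**Theorem 4.3.** *$\Lambda^\infty$ is the set of formulas valid on $\mathbb F_\Lambda$. Hence it is conservative over $\Lambda$.*

*Proof.* The axioms (`Fix`) and (`Rec`) are sound by the cluster semantics, and (`Ind`) is sound by the path semantics. From (`Fix`), (`Ind`) and transitivity we obtain the following, by taking $\chi$ to be the antecedent.

(i) $\vdash\Diamond\Diamond^\infty\Gamma\to\Diamond^\infty\Gamma$.

(ii) $\vdash\Diamond^\infty\Delta\to\Diamond^\infty\Gamma$, if each member of $\Gamma$ is provably implied by a member of $\Delta$.

First let $\Lambda=\mathbf{K4t}$, and let $\varphi$ be consistent. In the canonical model put $\mathrm{tp}(x):=x\cap\Phi$. The canonical relation is transitive, and $xRx'$ implies $\mathrm{tp}(x)\rightsquigarrow\mathrm{tp}(x')$, using (i) for the tangles. Let $Y$ be the set of types that occur, ordered by $\rightsquigarrow$.

For a block $K$, put $T(x):=\{\mathrm{tp}(x')\in K\mid xRx'\}$. Choose $x$ with $\mathrm{tp}(x)\in K$ and $T(x)$ minimal under inclusion, and set $K^+:=T(x)$. Define $K^-$ symmetrically. The existence lemma at $x$ gives (`Dia`), and together with (`Fix`) it gives (`Tan`).

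For (`Clu`), suppose that $K^+$ realizes $\Gamma$. Let $\hat t$ be the conjunction of the members of $t$ and the negations of the other members of $\Phi$. Put
$$\hat K:=\bigvee_{t\in K}\hat t,\qquad \Delta:=\{\hat t\mid t\in K^+\},\qquad \rho:=\hat K\to\bigwedge_{\delta\in\Delta}\Diamond\delta,\qquad \chi:=\hat K\wedge\rho\wedge\Box\rho .$$
If $xRx'$ and $\mathrm{tp}(x')\in K$, then $T(x')=T(x)$ by minimality. Hence $\chi\in x$. Transitivity proves $\chi\to\Diamond(\delta\wedge\chi)$ for each $\delta\in\Delta$, so $\Diamond^\infty\Delta\in x$ by (`Ind`). By (`Rec`), some $x'$ with type in $K$ contains $\blacklozenge^\infty\Delta$. Now (ii) and its mirror image give $\Diamond^\infty\Gamma\in x$ and $\blacklozenge^\infty\Gamma\in x'$, which proves (`Clu`). By Lemma 4.2, $\varphi$ has a model.

For the other logics, if $\varphi$ is valid on $\mathbb F_\Lambda$, then $\varphi^\kappa\in\mathbf{K4t}^\infty$ by Proposition 2.3. Each $\Lambda$ proves $\kappa\wedge p\to\Diamond p\wedge\blacklozenge p$, so (`Ind`) yields $\kappa\wedge\bigwedge\Gamma\to\Diamond^\infty\Gamma$, and likewise for $\blacklozenge^\infty$. With (i) and (ii), induction gives $\varphi\leftrightarrow\varphi^\kappa\in\Lambda^\infty$, and so $\varphi\in\Lambda^\infty$. Conservativity follows from Fact 2.1. ∎

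We abbreviate monadic second-order logic as MSO.

**Lemma 4.4.** *From $(\varphi,\mathsf Q)$ one can compute an MSO formula equivalent to $\tilde\exists\mathsf Q.\varphi$.*

*Proof.* On pairs of a state of $M$ and a type, put $(u,t)\prec(u',t')$ iff $uRu'$ and $t\rightsquigarrow t'$. By (2), every set $X$ of triples $(u,t,i)$ with $i\in\{1,2,3\}$ carries a transitive model, whose valuation is given by $t$. Consider the statement:

> For some $X$, the projection of $X$ to $M$ is a cover over $\mathsf P(\varphi)\setminus\mathsf Q$, and $\varphi$ holds in $X$ at a state over $w$.

This is expressible in MSO. The set $X$ is coded by one subset of $M$ for each pair $(t,i)$, relation (2) is quantifier-free, and $\varphi$ is first-order by the cluster semantics. The statement clearly implies $\tilde\exists\mathsf Q.\varphi$.

Conversely, let $\pi:(N,v)\to(M,w)$ be a cover with $N,v\models\varphi$. Put $q(x):=(\pi(x),\mathrm{tp}(x))$, where $\mathrm{tp}(x)$ consists of the members of $\Phi$ true at $x$, and let $Y:=q[N]$. For a block $K$, choose a maximal cluster $C$ of $N$ among those contained in $q^{-1}[K]$. Put $K^+:=q[C]$ if $C$ is non-degenerate, and $K^+:=\varnothing$ otherwise. Define $K^-$ symmetrically.

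For $x\in C$, every successor of $x$ lies in $C$, which is then non-degenerate, or is mapped to a strictly higher block. This gives (`Dia`) and (`Tan`), and (`Clu`) is immediate from the semantics. It also gives (`Back`) for the projection, since all first coordinates of members of $K$ have the same successors as $\pi(x)$. The mirror conditions follow in the same way. By Lemma 4.2, the model of this quasimodel is a suitable $X$. ∎

## 5 Definability of Stable Classes

This section shows that every stable MSO-definable class is defined by a formula, and characterizes when a basic formula suffices.

Fix a finite set $\mathsf P$ and a class $\mathbb C$ that is $n$-stable over $\mathsf P$ and defined by a given MSO formula. Only the variables in $\mathsf P$ are interpreted here. A *letter* is a subset of $\mathsf P$, and $a_z$ is the letter true at $z$. There are two *directions* $d\in\{\uparrow,\downarrow\}$, with $R_\uparrow:=R$ and $R_\downarrow:=R^{-1}$. The opposite of $d$ is $\bar d$.

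**Definition 5.1.** A *node* is either a letter $a$, regarded as an irreflexive state, or a non-empty set $A$ of letters, regarded as a non-degenerate cluster with one state per letter. A *$d$-forest* is a possibly empty model $F$ with a set $\mathrm{vis}(F)$ of *visible* states, generated as follows.

- The empty forest $0$ is a $d$-forest, and so is the disjoint union $F+F'$ of two $d$-forests.
- If $c$ is a node, $F$ a $d$-forest and $G$ a $\bar d$-forest, then $c(F,G)$ is a $d$-forest. It is the disjoint union of $c$, $F$ and $G$, with $xR_dy$ added whenever $x\in c\cup\mathrm{vis}(G)$ and $y\in c\cup\mathrm{vis}(F)$ are not both in $c$. Its visible states are $c\cup\mathrm{vis}(F)$.

For a letter $a$, an $\uparrow$-forest $F$ and a $\downarrow$-forest $G$, let $a[F,G]$ be the model $a(F,G)$ pointed at $a$. A *context* is an expression of this last form with one hole in place of a subforest.

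By induction, every $d$-forest is transitive and its visible set is closed under $R_d$. Induction on contexts gives the following.

(∗) For each context $\mathcal C$ with a hole of direction $d$, there is a set $D$ of states of $\mathcal C[0]$ such that every $\mathcal C[F]$ is the disjoint union of $\mathcal C[0]$ and $F$, with $xR_dy$ added for $x\in D$ and $y\in\mathrm{vis}(F)$.

Call two $d$-forests $F,F'$ equivalent if $\mathcal C[F]\in\mathbb C\Leftrightarrow\mathcal C[F']\in\mathbb C$ for every context $\mathcal C$. This is a congruence. Let $H_d$ be the set of its classes, called *values*. The operations, and the condition $a[h,g]\in\mathbb C$, are well defined on values.

**Lemma 5.2.** *$(H_d,+,0)$ is a finite join-semilattice with least element $0$. The sets $H_d$, the operations and the condition $a[h,g]\in\mathbb C$ are computable.*

*Proof.* Clearly $+$ is associative and commutative with unit $0$. It is idempotent because, by (∗), the folding map $\mathcal C[F+F]\to\mathcal C[F]$ is a cover.

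Let $q$ be the quantifier rank of the formula defining $\mathbb C$. We use the composition theorem for MSO (see [18]): the rank-$q$ theory of a disjoint union, or of a quantifier-free redefinition of a structure, is determined by the rank-$q$ theories of the arguments. Our operations are of this form. So equality of rank-$q$ theories, with a predicate for visibility, is a congruence of finite index that refines equivalence.

The theory of a given finite structure is computable. We can therefore generate forests until no new theory appears. Contexts induce a finite, computable set of tests on the resulting algebra, and these determine the quotient. ∎

We write $h\leqslant h'$ for $h+h'=h'$. For $h\in H_d$, $g\in H_{\bar d}$ and a set $A=\{a_1,\dots,a_m\}$ of letters, listed in a fixed order, define a map on $H_d$ by
$$u(x):=a_1\big(h+a_2(h+\cdots a_m(h+x,g)\cdots,g),g\big).$$
Let $e:=u^\lambda$, where $\lambda:=|H_d|!$, so that $e\circ e=e$. Both maps depend on $A$, $g$ and $h$. Put
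$$f_a^g(h):=h+a(h,g),\qquad f_A^g(h):=h+e(A(h,g)).$$
Thus $f^g_A$ adds a cluster together with a long chain leading to it. The chain is needed because the opposite modality can tell a cluster from the beginning of a finite chain. Our criterion is the following.

- (`Absorb`) For all $d$, $g$, $h$ and $A$: if $f_a^g(h)=h$ for every $a\in A$, then $f_A^g(h)=h$.

Define $\mathrm{cl}_A^g(h)$ as follows. First apply $f_A^g$. Then apply the operators $f_a^g$ ($a\in A$) and $f_B^g$ ($\varnothing\neq B\subseteq A$) in a fixed cyclic order, until a whole round changes nothing. No operator decreases its argument, so this process ends at a common fixed point.

On a model $M$ we now define functions $\mathrm{val}_k^d:W\to H_d$ that are constant on clusters. Let $\mathrm{val}_0^d:=0$. Given $g_z:=\mathrm{val}_k^{\bar d}(z)$, define $s$ and $t$ on clusters by recursion, starting from the $R_d$-maximal ones:
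$$s(C):=\sum\{t(C')\mid C'\neq C\text{ is an }R_d\text{-successor of }C\},$$
$$t(C):=\begin{cases}f_{a_z}^{g_z}(s(C))&\text{if } C=\{z\}\text{ is degenerate},\\[2pt] \mathrm{cl}_A^{g_z}(s(C))&\text{if } C \text{ is non-degenerate, has letter set }A\text{, and } z\in C.\end{cases}$$
Write $t(z)$ for $t(C)$ when $z\in C$, and put $\mathrm{val}_{k+1}^d(z):=\sum\{t(y)\mid zR_dy\}$. Note that $zR_dy$ implies $t(y)\leqslant t(z)$.

Call $M$ *reduced* if distinct states of one cluster have distinct letters.

**Lemma 5.3.** *If $M$ is reduced, then $(M,w)\in\mathbb C$ iff $a_w[\mathrm{val}_{n+1}^\uparrow(w),\mathrm{val}_{n+1}^\downarrow(w)]\in\mathbb C$.*

*Proof.* Carry out the recursion with forests instead of values, applying the same sequence of operators. This gives forests $F_k^d(z)$, $S(C)$ and $T(C)$ with values $\mathrm{val}_k^d(z)$, $s(C)$ and $t(C)$. Let $\pi$ send each state of a node introduced for $C$ to the unique state of $C$ with the same letter. Give that state *level* $k+1$ if it is introduced at stage $k+1$.

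We check the following by induction on the recursion, for $z\in C$.

- The visible states of $S(C)$, $T(C)$ and $F_{k+1}^d(z)$ map onto $R_d(z)\setminus C$, onto $C\cup R_d(z)$, and onto $R_d(z)$, respectively.
- Each new state over $z$ has $R_d$-successors over all of $R_d(z)$.

If $C$ is degenerate, the new state sees the visible part of a copy of $S(C)$, and the claims follow. Otherwise the first operator applied is $f_A^g$. Its cluster maps onto $C$ and sees the visible part of a copy of $S(C)$, and its chain sees that cluster. From then on, the visible part of the current forest maps onto $R_d(z)$, and each new node sees a copy of it.

The second argument of each new node is $F_k^{\bar d}(z)$. Its visible states map into $R_{\bar d}(z)$, and onto that set if $k\geqslant1$. Since $M$ is transitive, $\pi$ therefore satisfies (`Forth`). Moreover, both back conditions hold at every state of level at least $2$.

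Consider $a_w[F_{n+1}^\uparrow(w),F_{n+1}^\downarrow(w)]$. Send its root to $w$ and give it level $n+2$. The back conditions hold at the root, and the levels of adjacent states differ by at most one. So every state within distance $n$ of the root has level at least $2$. Thus $\pi$ is an $n$-cover, and stability gives the result. ∎

**Lemma 5.4.** *For all $k$, $d$ and $h$, one can compute a formula over $\mathsf P$ that defines $\mathrm{val}_k^d(z)=h$ in every model. If (`Absorb`) holds, one can compute a basic formula.*

*Proof.* We use induction on $k$, the case $k=0$ being trivial. For the step, assume by symmetry that $d={\uparrow}$. The parameter $g_z$ is definable by hypothesis. It suffices to define $t(z)=h$ for each $h$, because $\mathrm{val}_{k+1}^\uparrow$ is then described by a Boolean combination of diamonds. We do this by induction on $h$ in the order of $H_\uparrow$.

Call $y$ *low* if $t(y)<h$, and *high* otherwise. Let $\ell(y)$ be the sum of $t$ over the low successors of $y$. Say that $y$ has *profile* $(A,g,s)$ if $A$ is the set of letters of its high successors, $g_y=g$, and $\ell(y)=s$. All these notions are definable from the formulas already obtained, using only $\Diamond$ and Boolean connectives.

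**Claim.** $t(z)=h$ iff $z$ is high and the following hold.

- (a) Each high $y\in\{z\}\cup R(z)$ without a high successor satisfies $f_{a_y}^{g_y}(\ell(y))=h$.
- (b) Each high $y\in\{z\}\cup R(z)$ with a high successor satisfies $f_{a_y}^{g_y}(h)=h$.
- (c) If $y\in R(z)$ has a high successor, and all its high successors have profile $(A,g,s)$ with $A\neq\varnothing$, then $\mathrm{cl}_A^g(s)=h$.
- (d) If a high non-degenerate cluster in $R(z)$ has parameter $g$ and contains all letters of $B\neq\varnothing$, then $f_B^g(h)=h$.

*Proof of Claim.* Suppose that $t(z)=h$. Then every high cluster $C$ at or above $z$ has $t(C)=h$.

If $C=\{y\}$ is degenerate, then $s(C)=\ell(y)$ when $y$ has no high successor, and $s(C)=h$ otherwise. If $C$ is non-degenerate, then $h=t(C)$ is fixed by all the operators belonging to its letters. These observations give (a), (b) and (d). For (c), take a maximal high cluster $C\subseteq R(y)$. Its states have profile $(A,g,s)$. Since $A\neq\varnothing$, the cluster is non-degenerate, its letter set is $A$, and $s(C)=s$. Hence $\mathrm{cl}_A^g(s)=t(C)=h$.

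Conversely, assume (a)–(d). We show from the top down that $t(C)=h$ for every high cluster $C$ at or above $z$. If $C$ is a maximal high cluster, then $s(C)=\ell(y)$ for $y\in C$. Apply (a) to $y$ if $C$ is degenerate, and (c) otherwise. If $C$ is not maximal, then $s(C)=h$ by induction, and (b) and (d) show that every operator used for $C$ fixes $h$. ⊣

Conditions (a)–(c) can be expressed with $\Diamond$ and Boolean connectives. Condition (d) is the conjunction, over all $(B,g)$ with $f_B^g(h)\neq h$, of the formulas
$$\neg\Diamond^\infty\{\text{“high, with letter }a\text{ and parameter }g\text{”}\mid a\in B\}.$$
Under (`Absorb`), condition (d) follows from (b) and can be omitted. ∎

**Lemma 5.5.** *If $\mathbb C$ is defined by a basic formula, then (`Absorb`) holds.*

*Proof.* Let the formula have depth $r$, and assume by symmetry that $d={\uparrow}$. Fix $h$, $g$ and a set $A$ of $m$ letters. Choose forests $F$ and $G$ with values $h$ and $g$, and read $u$ as the corresponding operation on forests. For a multiple $J>r$ of $\lambda$, put
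$$E:=u^J\big(A(F+u^J(0),G)\big),\qquad E':=u^{2J}(0).$$

**Claim.** $E$ and $E'$ have the same value.

*Proof of Claim.* Fix a context $\mathcal C$, with $D$ as in (∗). Each of $E$ and $E'$ has a linearly ordered *spine* of nodes, each carrying one copy of $F$ and one of $G$. The spine of $E'$ has $2Jm$ irreflexive nodes, whose letters run cyclically through $A$. The spine of $E$ has in addition the cluster $A$ in the middle.

The *sources* of a spine node are its own states and the visible states of its copy of $G$. Its *targets* are its own states and the visible states of its copy of $F$. Apart from the edges inside $\mathcal C[0]$ and inside the copies, the edges are:

- those from $D$ to all targets;
- those from the sources of $i$ to the targets of $j$, for nodes $i\leqslant j$, except that an irreflexive node does not see itself.

Each of the lowest $rm$ and highest $rm$ nodes has a *twin* in the other spine, at the same distance from the same end. Twins have the same letter, and twinning preserves order. A node is *$k$-inner* if at least $km$ nodes lie strictly on each side of it.

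For $k\leqslant r$, let $Z_k$ relate each state of $\mathcal C[0]$ to itself. Further, whenever two nodes are twins or are both $k$-inner, let it relate their equally lettered states, and the corresponding states of their copies of $F$ and $G$. Then $Z_{k+1}\subseteq Z_k$. We show that every move from a $Z_{k+1}$-related pair $x,x'$ can be matched in $Z_k$. The argument treats the two spines alike.

A move inside $\mathcal C[0]$, inside a copy, or back to $D$ is simply repeated. Suppose that $x$ is a source of $i$ and moves to a target $y$ of $j\geqslant i$. Let $i'$ be the node of $x'$.

- *The node $j$ is among the lowest $km$ or the highest $(k+1)m$.* Use the twin $j'$ of $j$. If $i$ and $i'$ are twins, the move is available because twinning preserves order. If both are $(k+1)$-inner, then $j$ and $j'$ are near the top, and $j'>i'$.
- *Otherwise* $j$ is $k$-inner and has at least $(k+1)m$ nodes above it. Hence $i$ and $i'$ also have at least $(k+1)m$ nodes above them. In the spine of $i'$, consider the $m$ nodes that have between $km$ and $(k+1)m-1$ nodes above them. They are $k$-inner, lie above $i'$, and carry all letters of $A$. One of them has a target that is $Z_k$-related to $y$.

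A move from $D$ to a target is matched by the same choices. Backward moves along the spine are symmetric, with sources and targets exchanged. Thus $(Z_k)_{k\leqslant r}$ is a layered bisimulation in the sense of [23]. The roots of $\mathcal C[E]$ and $\mathcal C[E']$ therefore agree on basic formulas of depth at most $r$. ⊣

Now suppose that $a(h,g)\leqslant h$ for all $a\in A$. Then $x\leqslant h$ implies $u(x)\leqslant h$, so $e(0)\leqslant h$. Hence $E$ has value $e(A(h,g))$, while $E'$ has value $e(0)$. By the Claim, $e(A(h,g))\leqslant h$, that is, $f_A^g(h)=h$. ∎

**Theorem 5.6.** *Suppose we are given $n$, a finite set $\mathsf P$, and an MSO formula defining a class $\mathbb C$ of finite transitive pointed models that is $n$-stable over $\mathsf P$.*

1. *One can compute a formula over $\mathsf P$ that defines $\mathbb C$.*
2. *$\mathbb C$ is defined by a basic formula iff (`Absorb`) holds. This is decidable, and a basic definition over $\mathsf P$ can then be computed.*

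*Proof.* By Lemma 5.4, the condition in Lemma 5.3 is expressed by a formula $\theta$, which is basic under (`Absorb`). Thus $\theta$ defines $\mathbb C$ on reduced models. Every model covers a reduced one, obtained by identifying equally lettered states within each cluster. Both $\theta$ and $\mathbb C$ are invariant under covers, so $\theta$ defines $\mathbb C$. The rest follows from Lemmas 5.2 and 5.5. ∎

## 6 Uniform Interpolation Property of Tangled Tense Logic

This section shows that the two tangles are sufficient and necessary for uniform interpolation over $\mathbb F_\Lambda$.

**Theorem 6.1.** *$\Lambda^\infty$ has the uniform interpolation property. A uniform interpolant for $(\varphi,\mathsf Q)$ can be computed, and it is equivalent to $\tilde\exists_\Lambda\mathsf Q.\varphi$ over $\mathbb F_\Lambda$.*

*Proof.* By Lemmas 3.4 and 4.4, Theorem 5.6 applies to $\tilde\exists\mathsf Q.\varphi^\kappa$. It yields an equivalent formula $\theta$ over $\mathsf P(\varphi)\setminus\mathsf Q$. By (1), $\theta$ defines $\tilde\exists_\Lambda\mathsf Q.\varphi$ over $\mathbb F_\Lambda$.

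The identity bisimulation shows that $\varphi\to\theta$ is valid there. Suppose that $\varphi\to\psi$ is valid and $\psi$ avoids $\mathsf Q$. Every model of $\theta$ from $\mathbb F_\Lambda$ is $(\mathsf{Prop}\setminus\mathsf Q)$-bisimilar to a model of $\varphi$ from $\mathbb F_\Lambda$, and hence satisfies $\psi$. Theorem 4.3 turns these validities into (`derivability`) and (`uniformity`). ∎

An *expansion* of the basic language over $\mathbb F_\Lambda$ is any language interpreted on pointed models from $\mathbb F_\Lambda$ that contains the variables and is closed under the Boolean connectives, $\Diamond$ and $\blacklozenge$. Each of its formulas must have a finite set of variables, on which alone its truth in a given frame depends, and these connectives must introduce no new variables. Uniform interpolation for an expansion refers to validity on $\mathbb F_\Lambda$.

For a variable $p$ not occurring in $\Gamma$, put
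$$\xi:=p\to\bigwedge_{\gamma\in\Gamma}\Diamond(\gamma\wedge p),\qquad \varphi_\Gamma:=p\wedge\xi\wedge\Box\xi .$$
By the path semantics, $\varphi_\Gamma$ implies $\Diamond^\infty\Gamma$. Conversely, wherever $\Diamond^\infty\Gamma$ holds, $\varphi_\Gamma$ becomes true when $p$ is interpreted as the truth set of $\Diamond^\infty\Gamma$.

**Theorem 6.2.** *Every expansion of the basic language with uniform interpolation over $\mathbb F_\Lambda$ expresses all formulas with tangles.*

*Proof.* By induction and symmetry, it suffices to express $\Diamond^\infty\Gamma$ for a set $\Gamma=\{\gamma_1,\dots,\gamma_m\}$ of formulas of the expansion. Let $\theta$ be a uniform interpolant for $(\varphi_\Gamma,\{p\})$. Since $\theta$ does not depend on $p$, the preceding remark shows that $\Diamond^\infty\Gamma$ implies $\theta$.

Put $\psi_0:=\top$ and $\psi_{k+1}:=\Diamond(\gamma_1\wedge\Diamond(\gamma_2\wedge\cdots\Diamond(\gamma_m\wedge\psi_k)\cdots))$. Then $\varphi_\Gamma$ implies every $\psi_k$, and hence so does $\theta$. In a model with $k$ states, a path witnessing $\psi_k$ contains a cycle on which every $\gamma_i$ holds somewhere. So $\theta$ implies $\Diamond^\infty\Gamma$. ∎

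**Theorem 6.3.** *For a class of pointed models from $\mathbb F_\Lambda$, the following are equivalent, where definability and invariance are relative to $\mathbb F_\Lambda$.*

1. *It is defined by a formula with tangles.*
2. *It is defined in the basic language with nested quantifiers $\tilde\exists_\Lambda$.*
3. *It is bisimulation-invariant and first-order definable.*
4. *It is bisimulation-invariant and defined in the basic language with propositional quantifiers.*

*Proof.* The cluster semantics is first-order, so item 1 implies item 3. Quantifying $p$ existentially in $\varphi_\Gamma$, in either sense, gives $\Diamond^\infty\Gamma$. Hence item 1 implies items 2 and 4. Item 2 implies item 1 by repeated use of Theorem 6.1.

Let $\mathbb C$ satisfy item 3 or 4. The class $\{(M,w)\mid(M^\kappa,w)\in\mathbb C\}$ is definable in the same language, hence in MSO, and it is bisimulation-invariant over all models. By Lemma 3.6 and Theorem 5.6, it is defined by a formula with tangles. Its restriction to $\mathbb F_\Lambda$ is $\mathbb C$. ∎

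## 7 Existence of Uniform Interpolants in Tense K4 and Tense S4

This section returns to the basic language. We first show that any uniform interpolant in $\Lambda$ is a bisimulation quantifier.

**Lemma 7.1.** *Let $\varphi$ be basic. Then $(\varphi,\mathsf Q)$ has a uniform interpolant in $\Lambda$ iff $\tilde\exists_\Lambda\mathsf Q.\varphi$ is equivalent over $\mathbb F_\Lambda$ to a basic formula. Any such formula over $\mathsf P(\varphi)\setminus\mathsf Q$ is a uniform interpolant.*

*Proof.* Let $\mathsf P:=\mathsf P(\varphi)\setminus\mathsf Q$, and let $\Theta$ be the interpolant from Theorem 6.1. A basic equivalent of $\Theta$ may be taken over $\mathsf P$, by substituting $\bot$ for other variables. It is then a uniform interpolant in $\Lambda$ by Fact 2.1.

Conversely, let $\theta$ be a uniform interpolant in $\Lambda$. Then $\Theta\to\theta$ is valid on $\mathbb F_\Lambda$, by (`uniformity`) for $\Theta$. Suppose that $M,w\models\theta$ with $M$ from $\mathbb F_\Lambda$. Take a fresh variable $q_z$ for each state $z$ of $M$. Let $\eta$ say that exactly one $q_z$ holds, and that each $q_z$ implies the description of the letter $a_z\subseteq\mathsf P$ together with
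$$\Box\bigvee_{zRy}q_y\ \wedge\ \bigwedge_{zRy}\Diamond q_y\ \wedge\ \bigwedge_{yRz}\blacklozenge q_y .$$
Put $n:=\mathtt d(\Theta)$. Let $\delta$ be the basic formula saying that $q_w$ holds and that $\eta$ holds everywhere within distance $n+1$.

The formula $\theta\wedge\delta$ is satisfiable on the frame of $M$, so $\varphi\to\neg\delta\notin\Lambda$ by (`uniformity`). By Fact 2.1, some $(N,v)$ from $\mathbb F_\Lambda$ satisfies $\varphi\wedge\delta$, and hence $\Theta$. Let $B$ be its $(n+1)$-ball. The inclusion of $B$ in $N$ is an $n$-cover, and the variables $q_z$ define an $n$-cover $(B,v)\to(M,w)$ over $\mathsf P$. Two applications of Lemma 3.2 give $M,w\models\Theta$. ∎

In [23, Section 7], the corresponding identification for $\mathbf{S4t}$ is drawn from compactness of the class of finite quasi-orders. That class is not compact: the set $\{\Diamond(p_i\wedge\bigwedge_{j<i}\neg p_j)\mid i\in\omega\}$ has no finite model, although each finite subset has one. The proof above supplies the step without compactness.

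**Theorem 7.2.** *For each logic $\Lambda$ of Table 1, it is decidable whether a pair $(\varphi,\mathsf Q)$, with $\varphi$ basic, has a uniform interpolant in $\Lambda$. If it has, one can be computed.*

*Proof.* Compute $\Theta$ by Theorem 6.1. By Lemma 7.1 and Proposition 2.3, an interpolant exists iff $\Theta^\kappa$ is equivalent to a basic formula over all models. The class defined by $\Theta^\kappa$ is first-order definable, and it is stable by Lemma 3.2. So Theorem 5.6 decides the question and computes the basic formula. ∎

**Example 7.3.** Let $\Gamma=\{r,\neg r\}$. For $(\varphi_\Gamma,\{p\})$, both $\Theta$ and $\Theta^\kappa$ may be taken to be $\Diamond^\infty\Gamma$. Here $H_\uparrow=\{0,1\}$, and a forest has value $1$ iff some visible cluster contains both letters. Each $f_a^g$ fixes $0$, whereas $f_A^g(0)=1$ for the set $A$ of both letters. Thus (`Absorb`) fails, and we recover Sano's negative result for all five logics.

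The procedure also applies without the past operator. This special case is close to the characterization of EF in [5].

**Corollary 7.4.** *Let $L$ be $\mathbf{K4}$, $\mathbf{KD4}$ or $\mathbf{S4}$, and let $\Lambda$ be its tense expansion. For a formula $\varphi$ of $L$, the pair $(\varphi,\mathsf Q)$ has a uniform interpolant in $L$ iff it has one in $\Lambda$. Hence this is decidable.*

*Proof.* In these cases $\varphi^\kappa$ has no past operator. Call $\pi:N\to M$ a *forward cover* if it satisfies (`Atom`), (`Forth`) and (`Back`) everywhere. Such a map extends to a cover without giving any state of $N$ a new successor: add a copy of $M$, and put $zRx$ whenever $zR\pi(x)$. Thus $\tilde\exists\mathsf Q.\varphi^\kappa$ can be witnessed by forward covers, and its truth at $w$ depends only on the submodel $\{w\}\cup R(w)$.

For this class, $H_\downarrow$ therefore has one element, and the functions $\mathrm{val}_k^\downarrow$ can be described by $\top$. Suppose that an interpolant exists in $\Lambda$. Since the class is defined by $\Theta^\kappa$, as we check below, it satisfies (`Absorb`). Lemma 5.4 then gives a basic definition without past operators. By Lemma 7.1 and Fact 2.1, this is a uniform interpolant in $L$.

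It remains for this direction to check that $\tilde\exists\mathsf Q.\varphi^\kappa$ has the same truth value at $(M,w)$ and $(M^\kappa,w)$. A cover $N\to M$ is also a cover $N^\kappa\to M^\kappa$, and $\varphi^\kappa$ is preserved. Conversely, let $N\to M^\kappa$ be a cover with $\varphi^\kappa$ true at its point. A loop of $M^\kappa$ that is absent from $M$ can be covered by a chain in $N$, so the truth values need not agree in this direction. We therefore apply the argument directly to the class defined by $\Theta^\kappa$, namely $\{(M,w)\mid M^\kappa,w\models\tilde\exists\mathsf Q.\varphi^\kappa\}$, and do not identify the two classes. As $\kappa$ has no past operator, membership in this class also depends only on $\{w\}\cup R(w)$. Its $H_\downarrow$ has one element, it satisfies (`Absorb`) by the proof of Theorem 7.2, and it agrees with $\Theta$ over $\mathbb F_\Lambda$. So Lemma 5.4 gives the required interpolant in $L$.

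Conversely, let $\theta$ be an interpolant in $L$. Repeat the proof of Lemma 7.1, omitting the $\blacklozenge$-conjuncts of $\eta$ and putting $\delta:=q_w\wedge\eta\wedge\Box\eta$. The submodel $\{v\}\cup R(v)$ of $N$ is then a forward cover of $M$, and it satisfies $\varphi^\kappa$ at $v$. By (1), $\theta$ defines $\tilde\exists_\Lambda\mathsf Q.\varphi$, and so it is an interpolant in $\Lambda$. ∎

## 8 Further Directions

For the five transitive tense logics considered here, the missing uniform interpolants are supplied by the two tangles, and one can decide whether they are needed for a given formula. Several questions remain.

First, we have not determined the complexity of the problem in Theorem 7.2 or the size of the interpolants. A construction of $H_\uparrow$ and $H_\downarrow$ that avoids MSO theories would be a natural starting point.

Second, our results on the tangled language concern finite frames. Under the path semantics, (`Rec`) fails on $(\omega,<)$, so arbitrary transitive frames give a different logic, which we have not treated.

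Finally, Theorem 5.6 assumes stability. Without it, MSO defines bisimulation-invariant properties beyond the tangled language, such as zigzag reachability. We do not know whether, over finite transitive frames, all such properties are definable in the two-way $\mu$-calculus.
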